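# Discount-Optimal Scheduling of a Symmetric 2×2 Switch with Distinct, Nearly Equal Costs Has Heavy-Traffic Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Maguluri, Squillante, Suk and Wu characterized the policies that minimize discounted linear holding cost in a 2×2 input-queued switch, and proposed look-ahead approximations to them. We study the long-run performance of these policies under symmetric Bernoulli arrivals at load $1-\varepsilon$, with $\varepsilon\le1/4$. Suppose some queue is strictly cheaper than both queues with which it conflicts. Then, for every fixed discount factor $\beta<1$ and every look-ahead depth, the average queue length is $\Omega(\varepsilon^{-3/2})$, whereas MaxWeight achieves $\Theta(\varepsilon^{-1})$. If each cost is also less than the sum of the two conflicting costs, the exponent is exact. The discount-optimal policy then has average queue length $\Theta((1-\beta)^{1/4}\varepsilon^{-3/2})$ throughout the range $\varepsilon^2\le1-\beta$. Both cost conditions hold whenever the four costs are distinct and within a factor of two. We also show that $3/2$ is the largest exponent of any maximum-size policy under these arrivals.

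**Keywords:** input-queued switches, discounted control, heavy traffic, fork-join queues.

## 1. Introduction

An input-queued switch must match its inputs to its outputs in every time slot. It is a basic model of service that needs several resources at once. Stabilizing such a switch is well understood, but exact delay-optimal policies are known in very few cases.

The 2×2 switch is one of these cases. Lu et al. (2017) showed that discounted linear holding cost is minimized by the $c\mu$ rule in the interior of the state space and by switching curves on its boundary. For symmetric arrivals and equal costs, they found one explicit policy that is optimal for every discount factor. For general costs, they proposed look-ahead policies based on value iteration. They also noted that the average-cost problem can be approached by letting the discount factor tend to one.

The benchmark for long-run performance is MaxWeight. Under symmetric Bernoulli arrivals at load $1-\varepsilon$, its mean queue length in the 2×2 switch is asymptotic to $3/(4\varepsilon)$, and no policy improves on the order $1/\varepsilon$ (Maguluri and Srikant 2016). Cost-weighted MaxWeight has the same order (Lu et al. 2019a). Xie et al. (2026) obtain heavy-traffic optimal policies for generalized switches under complete resource pooling, a condition that fails here because all four ports are saturated.

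Short-sighted policies are known to be capable of instability. Chen and Meyn (1999) found this for value iteration in multiclass networks. Keslassy et al. (2003) proved it for maximum-size matching in a 2×2 switch with nonuniform traffic, and Lu et al. (2019b) gave a 3×3 fluid example for the $c\mu$ rule. These results leave open how large the queues are when a discount-optimal policy is stable.

In this paper we show that the order $1/\varepsilon$, which the equal-cost solution of Lu et al. attains, is lost under arbitrarily small changes of the costs. Take symmetric Bernoulli arrivals and four distinct costs within a factor of two. For $\varepsilon\le1/4$ and $\varepsilon^2\le1-\beta$, every $\beta$-discount-optimal policy has average queue length

$$\Theta\big((1-\beta)^{1/4}\,\varepsilon^{-3/2}\big).$$

Every look-ahead policy also has exponent $3/2$ in $\varepsilon$. For fixed $\beta$, the average cost of these policies therefore exceeds that of MaxWeight by a factor of order $\varepsilon^{-1/2}$, although they always send as many packets as possible. This is consistent with the theorems of Lu et al., which concern a fixed load. It measures how far those theorems are from being uniform in the load. To our knowledge, the exponent has not previously been identified for these policies.

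The mechanism is as follows. Let queue 11 be the cheapest. When it is long, $Q_{11}-Q_{22}$ is a driftless random walk that is pushed down only when queue 11 is served alone. A discounted controller does this only when one of input 2 and output 2 is empty and the other holds $O((1-\beta)^{-1/2})$ packets. These two ports share the arrivals to queue 22, so they dominate a fork-join queue. In that queue the event has probability of order $(1-\beta)^{-1/4}\varepsilon^{3/2}$, and the backlog is the reciprocal of this rate.

The power $3/2$ for the probability that a symmetric fork-join queue is empty is due to Flatto and Hahn (1984), in continuous time. We derive the slotted version by the boundary-value and invariant methods for quadrant walks (Fayolle et al. 1999, Bernardi et al. 2021). Our contributions are the location of the switching curves at scale $(1-\beta)^{-1/2}$ and the matching queue-length bounds.

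Section 2 sets up the model and two preliminary lemmas. Section 3 states the results, Section 4 proves them, and Section 5 concludes. Supporting proofs are in the appendices.

## 2. Technical Preliminaries

### 2.1. Mathematical Model

Write states as $q=(q_{11},q_{12},q_{21},q_{22})$, with unit vectors $e_{ij}$ and total $|q|$. Two queues *conflict* if they share a port. A schedule is a binary vector dominated by one of the two matchings

$$d=e_{11}+e_{22},\qquad d'=e_{12}+e_{21}.$$

A nonanticipative policy chooses schedules $S(t)$, and

$$Q(t+1)=(Q(t)-S(t))^++A(t).$$

**Throughout, the $A_{ij}(t)$ are independent Bernoulli variables with mean $p=(1-\varepsilon)/2$, where $0<\varepsilon\le1/4$.** Put $\bar p=1-p$ and $\alpha=p/\bar p$. Starting from $Q(0)=0$, let $L_-(\pi)$ and $L_+(\pi)$ be the lower and upper limits of $n^{-1}\sum_{t<n}\mathbb E|Q(t)|$ under policy $\pi$.

The port backlogs are $R_i=Q_{i1}+Q_{i2}$ and $C_j=Q_{1j}+Q_{2j}$. The *shortfall* in a slot is two minus the number of packets sent. A *maximum-size* policy always sends as many packets as possible. It sends two if no port is empty, and at least one unless all ports are empty. Its shortfall is thus at most the number of empty ports.

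Swapping inputs, swapping outputs and transposing preserve the dynamics. We use these symmetries to transfer statements between queues.

### 2.2. Discount-Optimal and Look-Ahead Policies

Fix positive costs $c=(c_{ij})$ and $\beta\in(0,1)$. Following Lu et al. (2017), put $r(q,s)=\sum c_{ij}s_{ij}\mathbf 1\{q_{ij}>0\}$, $V_0=0$, and

$$V_{\ell+1}(q)=\max_s\big\{r(q,s)+\beta\,\mathbb E V_\ell((q-s)^++A)\big\}.\tag{1}$$

Let $V_\infty=\lim V_\ell$. For $\ell\in\{0,1,\dots,\infty\}$, let $\Pi(\beta,\ell)$ be the set of policies that always choose a maximizer in (1), with arbitrary tie-breaking. Then $\ell=0$ gives the $c\mu$ rule, finite $\ell$ gives the look-ahead policies, and $\ell=\infty$ gives the discount-optimal policies. (The displayed look-ahead formula of Lu et al. omits the factor $\beta$. We follow their text, which identifies it with the policy generating $V_{\ell+1}$.)

The effective horizon is

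$$H=\sum_{t=0}^{\ell}\beta^t\le\min\{\ell+1,(1-\beta)^{-1}\}.$$

**Definition 1.** The costs have a *strict local minimum* if some queue is strictly cheaper than both queues with which it conflicts. They are *balanced* if each cost is strictly less than the sum of the two conflicting costs.

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $c$.

### 2.3. Minimizing Cost at a Random Horizon

Define $U_0(x)=c\cdot x$ and

$$U_{\ell+1}(x)=(1-\beta)\,c\cdot x+\beta\,\mathbb E\min_sU_\ell((x+A-s)^+),\tag{2}$$

with $U_\infty=\lim U_\ell$. Since $r(q,s)=c\cdot q-c\cdot(q-s)^+$, induction shows that $U_\ell(x)$ and $c\cdot x-\beta\,\mathbb EV_\ell(x+A)$ differ by a constant. Maximizing in (1) is therefore the same as minimizing $U_\ell((q-s)^+)$. We write $U=U_\ell$.

Let $X(t)=(Q(t)-S(t))^+$ be the state after service. Let $T$ be independent of everything else, with $\mathbb P(T\ge t)=\beta^t\mathbf 1\{t\le\ell\}$. Then (2) is the dynamic program for

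$$U(x)=\min\,\mathbb E[c\cdot X(T)\mid X(0)=x],\tag{3}$$

where the minimum is over policies. Note that $\mathbb ET=H-1$ and $\mathbb P(T=0)>0$. Put

$$\Phi(q)=U((q-d)^+)-U((q-d')^+).$$

**Lemma 1.** *For all $\beta$ and $\ell$:*

*(a) $U$ is strictly increasing in each coordinate.*

*(b) $\Phi$ is nonincreasing in $q_{11},q_{22}$ and nondecreasing in $q_{12},q_{21}$.*

*(c) If $c_{11}<c_{12}+c_{21}$, then $\Phi(q)>0$ whenever $q_{22}=0$ and $q_{12},q_{21}\ge1$.*

By (a), a policy in $\Pi(\beta,\ell)$ always sends the same packets as $d$ or $d'$. It uses $d$ when $\Phi<0$ and $d'$ when $\Phi>0$. Parts (b) and (c) are forms of Theorems 4 and 3 of Lu et al. (2017). Appendix A proves the forms needed here.

### 2.4. A Fork-Join Comparison

Consider the Markov chain

$$\begin{aligned}Y(t+1)&=(Y(t)-1)^++A_{21}(t)+A_{22}(t),\\ Z(t+1)&=(Z(t)-1)^++A_{12}(t)+A_{22}(t).\end{aligned}$$

If it starts at $(0,0)$, then $(Y,Z)\le(R_2,C_2)$ at all times under every policy, and its law increases stochastically to the stationary law.

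The process $(Y-1)^+$ is a birth-death chain whose stationary law is geometric with ratio $\alpha^2$. Hence, in stationarity, $\mathbb P(Y=0)=\varepsilon$ and

$$\frac1{8\varepsilon}\le\mathbb EY=\frac{p^2}{\varepsilon}+2p\le\frac1\varepsilon,\qquad \mathbb EY^2\le\frac K{\varepsilon^2}.\tag{4}$$

Let $N_Y(n)$ count the slots $t<n$ with $Y(t)=0$, and let $M_Y(n)$ be the centered sum of the arrivals to $Y$. Then

$$Y(n)=Y(0)+M_Y(n)-\varepsilon n+N_Y(n).\tag{5}$$

Applying (5) at the last zero gives $N_Y(n)\le1+\varepsilon n+\max_{t\le n}|M_Y(t)|$. By Doob's inequality,

$$\|N_Y(n)\|_2\le\varepsilon n+3\sqrt n.\tag{6}$$

The same comparison applies to each port. Under a maximum-size policy, from any state,

$$\|\text{total shortfall in }n\text{ slots}\|_2\le4(\varepsilon n+3\sqrt n).\tag{7}$$

**Lemma 2.** *The stationary probabilities $g_k=\mathbb P(Y=0,Z=k)$ satisfy, with absolute constants,*

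$$\kappa\,\frac{\varepsilon^{3/2}\alpha^{2k}}{\sqrt{k+1}}\le g_k\le K\,\frac{\varepsilon^{3/2}\alpha^{2k}}{\sqrt{k+1}},\qquad k\ge0.$$

The proof is in Appendix B.

## 3. Long-Run Performance

Each theorem below is followed by the proposition on which it rests. Proofs are deferred to Section 4.

### 3.1. Lower Bound

**Theorem 1.** *If the costs have a strict local minimum, then for all $\beta$, all $\ell\in\{0,1,\dots,\infty\}$ and all $\pi\in\Pi(\beta,\ell)$,*

$$L_-(\pi)\ge\kappa H^{-1/4}\varepsilon^{-3/2}.$$

For such costs, no look-ahead depth restores the order $1/\varepsilon$ at a fixed discount factor. Attaining that order requires both $\ell$ and $(1-\beta)^{-1}$ to be $\Omega(\varepsilon^{-2})$.

The key fact is that the switching curve has bounded height, however long the cheaper queue is.

**Proposition 1.** *If $c_{11}<c_{12}$ and $\varepsilon^2H\le1$, then $\Phi(a,k,0,0)>0$ for all $a\ge0$ and all $k\ge K\sqrt H$.*

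### 3.2. Maximum-Size Policies

**Theorem 2.** *Every maximum-size policy satisfies $L_+(\pi)\le K\varepsilon^{-3/2}$, with an absolute constant $K$. If the costs are balanced, every policy in every $\Pi(\beta,\ell)$ is maximum-size.*

We prove a bound that also accounts for good decisions near the boundary.

**Definition 2.** A policy *$(a,b)$-favors* queue 11 if at least one of the following holds:

- It serves queue 11 in all states $(q_{11},q_{12},0,0)$ with $q_{11}\ge a$ and $q_{12}\le b$.
- It serves queue 11 in all states $(q_{11},0,q_{21},0)$ with $q_{11}\ge a$ and $q_{21}\le b$.

The definition extends to the other queues by symmetry.

**Proposition 2.** *Let $1\le a\le K_0/\varepsilon$ and $0\le b\le1/\varepsilon$ be integers. If a maximum-size policy $(a,b)$-favors all four queues, then*

$$L_+(\pi)\le K\varepsilon^{-3/2}(b+1)^{-1/2},$$

*where $K$ depends only on $K_0$.*

### 3.3. Dependence on the Discount Factor

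**Theorem 3.** *If the costs are balanced and $\varepsilon^2\le1-\beta$, then every $\pi\in\Pi(\beta,\infty)$ satisfies*

$$L_+(\pi)\le K(1-\beta)^{1/4}\varepsilon^{-3/2}.$$

This follows from a converse to Proposition 1.

**Proposition 3.** *Let the costs be balanced, $\ell=\infty$ and $\varepsilon^2H\le1$. There are integers $1\le a\le K\sqrt H$ and $0\le b\le\sqrt H$, with $b+1\ge\kappa\sqrt H$, such that*

$$\Phi(a,b,0,0)<0\quad\text{or}\quad\Phi(a,0,b,0)<0.$$

Together, the three theorems give the exact orders.

**Corollary 1.** *Let the costs be balanced with a strict local minimum, as they are when they are distinct and within a factor of two. For fixed $\beta$ and $\ell$, every policy in $\Pi(\beta,\ell)$ has $L_\pm=\Theta(\varepsilon^{-3/2})$. For $\ell=\infty$, uniformly over $\varepsilon^2\le1-\beta$,*

$$L_\pm=\Theta\big((1-\beta)^{1/4}\varepsilon^{-3/2}\big).$$

In particular, the $c\mu$ rule shows that the exponent in Theorem 2 cannot be lowered.

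### 3.4. Role of the Cost Assumptions

Theorem 1 fails for equal costs. Algorithm 1 of Lu et al. (2017) is then optimal for every $\beta$. Letting $\beta\to1$ shows that its $L_-$ is at most that of MaxWeight.

Theorem 3 can fail for unbalanced costs, because the queues may grow without bound.

**Proposition 4.** *Suppose $\Delta=\min(c_{12},c_{21})-c_{11}-c_{22}>0$. Let $k\ge2$ be an integer with*

$$2(k-1)^2(1-\beta)\Delta>c_{11}+c_{22}.$$

*If $(2k-1)\varepsilon<p\bar p$, then $\mathbb E|Q(t)|$ grows linearly in $t$ under every policy in $\Pi(\beta,\ell)$, for every $\ell$.*

The proof is in Appendix C. For example, Lu et al. experiment with $c=(2,10,10,2)$ and $\beta=0.99$, for which $k=7$ qualifies. With symmetric arrivals in place of their asymmetric ones, the discount-optimal policy is unstable at every load in $[0.981,1)$.

## 4. Proofs of Main Results

### 4.1. Lower Bound

#### 4.1.1. Proof of Proposition 1.

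Suppose $\Phi(a,k,0,0)\le0$ with $k\ge1$. Lemma 1(a) gives $a\ge1$. By Lemma 1(b), $\Phi(a+i,k-i,0,0)\le0$ for $0\le i<k$. These inequalities telescope to

$$U(a-1,k,0,0)\le U(a-1+k,0,0,0).\tag{8}$$

To bound the right side, use in (3) the policy that chooses $d$ or $d'$ by a fair coin. Each queue is then a reflected random walk with nonpositive drift and step variance at most $1/2$. Doob's inequality gives $\mathbb EX_{ij}(t)\le X_{ij}(0)+2\sqrt t$. Hence

$$U(a-1+k,0,0,0)\le c_{11}(a-1+k)+2|c|\sqrt H.$$

For the left side, put $\delta=\min(c_{12}-c_{11},c_{22})>0$. Then

$$c\cdot X\ge c_{11}(X_{11}+X_{12})+\delta(X_{12}+X_{22}).$$

Under any policy, the expected backlog of a port falls by at most $\varepsilon$ per slot. Therefore

$$U(a-1,k,0,0)\ge c_{11}(a-1+k)+\delta k-(c_{11}+\delta)\varepsilon H.$$

Since $\varepsilon H\le\sqrt H$, (8) implies $\delta k\le(2|c|+c_{11}+\delta)\sqrt H$. ∎

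#### 4.1.2. Proof of Theorem 1.

By (4), every policy has $L_-\ge1/(8\varepsilon)$. This proves the theorem when $\varepsilon^2H>1$. So assume $\varepsilon^2H\le1$, and relabel so that $c_{11}<\min(c_{12},c_{21})$.

Let $E_t$ be the event that queue 11 sends a packet in slot $t$ and queue 22 does not. On $E_t$ we have $Q_{22}=0$ and $\Phi(Q)\le0$. Lemma 1(c) gives $\min(Q_{12},Q_{21})=0$. Proposition 1 and its transpose give $\max(Q_{12},Q_{21})<k:=\lceil K\sqrt H\rceil$.

On $E_t$ we also have $(Y,Z)\le(R_2,C_2)=(Q_{21},Q_{12})$. So by Lemma 2,

$$\limsup_{t\to\infty}\mathbb P(E_t)\le u:=2\sum_{i<k}g_i\le KH^{1/4}\varepsilon^{3/2}.\tag{9}$$

It remains to show $L_-\ge1/(60u)$. As $L_-\ge1/2$, we may assume $u\le1/30$ and $L_-<\infty$. Put $m=\lfloor1/(30u)\rfloor$ and $D=Q_{11}-Q_{22}$. Define $f$ on $\mathbb Z$ by $f(x)=0$ for $x\le-m$ and

$$f(x+1)-2f(x)+f(x-1)=\mathbf 1\{|x|\le m\}.$$

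Its increments lie in $[0,2m+1]$.

Service lowers $D$ only on $E_t$, and then by one. After service, $|D|\le|Q(t)|$. Arrivals then change $D$ by $\pm1$, each with probability $p\bar p>1/5$. Thus

$$\mathbb Ef(D(t+1))-\mathbb Ef(D(t))\ge\tfrac15\,\mathbb P(|Q(t)|\le m)-(2m+1)\,\mathbb P(E_t).\tag{10}$$

Let $n\to\infty$ along a sequence attaining $L_-$. Since $|Q|$ grows by at most four per slot, $\mathbb E|Q(n)|=O(\sqrt n)$ along this sequence, and so $\mathbb Ef(D(n))=o(n)$. Averaging (10) gives

$$\limsup\frac1n\sum_{t<n}\mathbb P(|Q(t)|\le m)\le5(2m+1)u\le\frac12.$$

Hence $L_-\ge(m+1)/2\ge1/(60u)$. ∎

### 4.2. Maximum-Size Policies

We first bound the number of slots in which input 2 or output 2 is empty. Let $f_n(y)=\mathbb E[N_Y(n)\mid Y(0)=y]$.

**Lemma 3.** *Let $0\le b\le1/\varepsilon$ and $n\ge2(b+1)^2$. Suppose that, before a stopping time $\sigma$, queue 12 sends no packet in any slot with $R_2=0$ and $C_2\le b$. Then, from any initial state,*

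$$\mathbb E\,\#\{t<\sigma\wedge n:\min(R_2(t),C_2(t))=0\}\le2f_n(0)-un,$$

*where $u=\kappa\varepsilon^{3/2}\sqrt{b+1}$ and $\kappa$ is absolute.*

*Proof.* Put $m=(b+1)^2$. For all $n\ge0$, define

$$\gamma(y,z)=\mathbf 1\{y=0\}\Big(1-\frac z{b+1}\Big)^+,\qquad \Gamma_n(y,z)=\mathbb E_{y,z}\sum_{0\le t<n-m}\gamma(Y(t),Z(t)).$$

Copies of $Y$ started from $y$ and $y+1$ differ by one up to and including the first zero of the lower copy. They agree afterwards. Consequently

$$\theta_n(y):=f_n(y)-f_n(y+1)=\mathbb P_y(Y\text{ visits }0\text{ before time }n),$$

and

$$\Gamma_n(y,z)-\Gamma_n(y+1,z)\le\theta_n(y).\tag{11}$$

There is an absolute $p_1>0$ such that $\theta_m(z)\ge p_1$ for $z\le b$. For large $b$ this follows from the central limit theorem, since the drift is nonpositive. For bounded $b$, use $b$ consecutive downward steps. We claim that

$$\Gamma_n(y,z)-\Gamma_n(y,z+1)\le(5/p_1)\,\theta_n(z).\tag{12}$$

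Let $\tau$ be the first zero of $Z$ started from $z$. The left side of (12) is $(b+1)^{-1}$ times the expected number of slots $t<n-m$ with $t\le\tau$, $Y(t)=0$ and $Z(t)\le b$.

Cover these slots by disjoint windows of length $m$. Start each window at the first uncovered time $t<n-m$ with $t\le\tau$ and $Z(t)\le b$. Conditionally on its start, a window contains at most $f_m(0)\le5(b+1)$ zeros of $Y$ in expectation, by (6). It contains $\tau$ with probability at least $p_1$. The expected number of windows is therefore at most $\mathbb P(\tau<n)/p_1$. This proves (12).

Now set $\delta=p_1/10$ and

$$\Psi_n(y,z)=f_n(y)+f_n(z)-\delta\,\Gamma_n(y,z)\ge0.$$

By (11) and (12), $\Psi_n$ is nonincreasing in both variables, and

$$\Psi_n(y,z)-\Psi_n(y,z+1)\ge\theta_n(z)/2.\tag{13}$$

It also satisfies

$$\Psi_n(y,z)=\mathbf 1\{y=0\}+\mathbf 1\{z=0\}-\delta\gamma(y,z)\mathbf 1\{n>m\}+\mathbb E_{y,z}\Psi_{n-1}(Y(1),Z(1)).\tag{14}$$

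Take a slot $t<\sigma\wedge n$, and write $(y,z)=(R_2(t),C_2(t))$ and $n'=n-t$. We show that, conditionally on the past,

$$\mathbf 1\{\min(y,z)=0\}+\mathbb E\,\Psi_{n'-1}(R_2(t+1),C_2(t+1))\le\Psi_{n'}(y,z).\tag{15}$$

The next value of $(R_2,C_2)$ dominates $(Y(1),Z(1))$ started from $(y,z)$. There are three cases.

- If $\gamma(y,z)\mathbf 1\{n'>m\}=0$, then (15) follows from (14) and monotonicity.
- If $y=z=0$, it follows because $1\le2-\delta$.
- Otherwise $y=0$, $1\le z\le b$ and $n'>m$. Output 2 sends nothing, so $C_2(t+1)=Z(1)+1$. Since $\mathbb P(Z(1)\le b)\ge1/4$, (13) lowers the expectation by at least $p_1/8\ge\delta$.

Summing (15) bounds the expected count in the lemma by $\Psi_n(0,0)=2f_n(0)-\delta\Gamma_n(0,0)$. As $\gamma$ is nonincreasing, its mean from the empty state is always at least its stationary mean. Lemma 2 and $b\le1/\varepsilon$ then give

$$\Gamma_n(0,0)\ge\frac n2\sum_{k\le b}\Big(1-\frac k{b+1}\Big)g_k\ge\kappa n\,\varepsilon^{3/2}\sqrt{b+1}.\qquad∎$$

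#### 4.2.1. Proof of Proposition 2.

Take $u$ from Lemma 3, reducing its constant so that $u\le\varepsilon$. We use drift over blocks of state-dependent length, as in Meyn and Tweedie (1994). Shift time so that a block starts at $0$, condition on the past, and put $v=|Q(0)|$. We will choose the length $n$ so that

$$\mathbb E|Q(n)|^2-v^2\le n(K-uv/4),\qquad \max_{t\le n}\mathbb E|Q(t)|\le K(v+1/\varepsilon).\tag{16}$$

Let $K_1=\max(256,4K_0)$. If $v<K_1/\varepsilon$, take $n=\lceil\varepsilon^{-2}\rceil$. Then (7) gives $\mathbb E|Q(t)|^2\le K\varepsilon^{-2}$ for $t\le n$. Since $uv\le K_1$, (16) holds.

If $v\ge K_1/\varepsilon$, take

$$n=\min\Big\{\Big\lfloor\frac v{16\varepsilon}\Big\rfloor,\Big\lceil\frac{16}{u\varepsilon}\Big\rceil\Big\}.$$

Then $2(b+1)^2\le16\varepsilon^{-2}\le n\le v^2$, $\varepsilon n\le v/16$ and $a\le v/4$. The second part of (16) follows from (7).

Some input and some output each hold at least $v/2$ packets. Label them input 1 and output 1. Transpose if necessary so that the first alternative of Definition 2 holds. Let $\sigma$ be the first time that $\min(R_1,C_1)<a$. Each port sends at most one packet per slot, so Kolmogorov's inequality gives $\mathbb P(\sigma<n)\le Kn/v^2$.

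Let $I$ be the total shortfall before $\sigma\wedge n$, and let $F$ be the shortfall in the rest of the block. Applying (7) at time $\sigma$ gives

$$\mathbb EF\le Kn/v,\qquad \mathbb EF^2\le Kn.\tag{17}$$

Before $\sigma$, the shortfall in a slot is $\mathbf 1\{\min(R_2,C_2)=0\}$. Moreover, $R_2=0$ implies $Q_{11}=C_1\ge a$, so Lemma 3 applies. Start $(Y,Z)$ at $(0,0)$ and set

$$G=N_Y(n)+N_Z(n)-I.$$

Then $G\ge0$ and $\mathbb EG\ge un$. Counting packets and using (5) for $Y$ and $Z$ yields

$$|Q(n)|=W-G,\qquad W=v+M+Y(n)+Z(n)+F,$$

where $M=\sum_{t<n}(A_{11}(t)-A_{22}(t))$ has mean zero and variance at most $n/2$.

Since $0\le G\le W$,

$$(W-G)^2\le W^2-\frac{vG}2+\frac{v^2}4\,\mathbf 1\{M<-v/2\}.$$

Indeed, if $W\ge v/2$, use $(W-G)^2\le W^2-WG$. If $W<v/2$, then $M<-v/2$ and $vG/2\le v^2/4$.

Taking expectations and using (4), (17) and Chebyshev's inequality gives

$$\mathbb E|Q(n)|^2-v^2\le Kn+\frac{4v}\varepsilon-\frac{uvn}2.$$

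By the choice of $n$, $4v/\varepsilon\le Kn+uvn/4$. This proves (16).

Finally, let the blocks have lengths $n_i$ and initial totals $v_i$. The lengths are bounded by some $n_*$ that does not depend on time. Summing the first part of (16) over blocks that start before time $t$ gives

$$\mathbb E\sum_in_iv_i\le K(t+n_*)/u.$$

The second part then gives $L_+\le K(1/u+1/\varepsilon)\le K/u$. ∎

#### 4.2.2. Proof of Theorem 2.

Every maximum-size policy $(1,0)$-favors all four queues, so Proposition 2 applies with $K_0=1$.

For balanced costs, Lemma 1(c) and its symmetric versions show that a policy in $\Pi(\beta,\ell)$ sends two packets whenever it can. Lemma 1(a) shows that it sends at least one from any nonempty state. ∎

### 4.3. Dependence on the Discount Factor

#### 4.3.1. Proof of Proposition 3.

The pair $(a,b)=(1,0)$ works for bounded $H$, by Lemma 1(a). So we may assume $H$ is large. Fix $\eta\in(0,1)$ with $4\eta c_{12}<c_{11}(1-\eta)/2$. Put

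$$a_0=\lceil K_2\sqrt H\rceil,\qquad a=2a_0,\qquad b=\lfloor\kappa_2\sqrt H\rfloor,$$

where $K_2$ and $\kappa_2\le1$ are chosen below. Suppose, for a contradiction, that $\Phi(a,b,0,0)\ge0$ and $\Phi(a,0,b,0)\ge0$.

Let $x=(a_0,b-1,0,0)$. From $X(0)=x+e_{11}$, run the optimal policy that uses $d'$ exactly when $\Phi\ge0$. It is maximum-size by Theorem 2. By Lemma 1(b), it uses $d'$ whenever

$$Q_{11}\le a,\qquad Q_{22}=0,\qquad \max(Q_{12},Q_{21})\ge b.\tag{18}$$

Let $\tau$ be the first slot $t\ge1$ in which it uses $d'$ with $Q_{12}=0$. Let $\sigma$ be the first slot with $Q_{11}\notin[2,a]$.

Run a second system from $x+e_{12}$ with the same arrivals and matchings. It has one extra packet in queue 12 until $\tau$. It has one packet fewer in queue 11 at least until $\sigma$, and never has more there. Thus (3) and Lemma 1(b) give

$$0\le\Phi(a_0+1,b,0,0)=U(x+e_{12})-U(x+e_{11})\le c_{12}\mathbb P(T<\tau)-c_{11}\mathbb P(T<\sigma).\tag{19}$$

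We show that the right side is negative.

*The time $\sigma$ is late.* Let $n=\lceil H\rceil$. We have $Q_{11}-Q_{22}\le Q_{11}\le|Q|$. Apart from centered arrival sums and an additive constant, the left side falls, and the right side rises, by at most the total shortfall. By (7), Doob's inequality and $\varepsilon^2H\le1$,

$$\mathbb E\max_{1\le t\le n}|Q_{11}(t)-a_0|\le K\sqrt H,$$

with $K$ independent of $K_2$ and $\kappa_2$. Choose $K_2$ so that $\mathbb P(\sigma\le n)\le\eta$. Since $\mathbb P(T<n)\ge1/2$,

$$\mathbb P(T<\sigma)\ge(1-\eta)/2.\tag{20}$$

*The time $\tau$ is early.* In a slot before $\tau\wedge\sigma$ with $\max(R_2,C_2)\ge b$, output 2 sends a packet. If $d'$ is used, this holds by the definition of $\tau$. If $d$ is used, (18) forces $Q_{22}\ge1$.

Let $B$ and $B'$ be the random walks with steps $A_{12}+A_{22}-1$ and $A_{21}+A_{22}-1$. Up to time $\tau\wedge\sigma$, the process $C_2$ has the increments of $B$, except for unit upward pushes in slots with $\max(R_2,C_2)<b$. The increments of $R_2$ are at least those of $B'$.

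Start a trial of $2b^2$ slots whenever $C_2\le b$ and no trial is running. Call it successful if:

1. $B$ oscillates by at most $b$ during the first half;
2. $B'$ stays at least $b$ above its value at the start of the trial throughout the second half;
3. $B$ falls by more than $2b$ over the second half.

Suppose a successful trial ended by time $\tau\wedge\sigma$. Then $C_2\le2b$ at its midpoint, and there would be no pushes in its second half. So $C_2$ would end negative, which is impossible. Hence $\tau\wedge\sigma$ occurs before the first successful trial ends.

The steps of $(B,B')$ have mean $(-\varepsilon,-\varepsilon)$, where $\varepsilon b\le1$, and covariance $p\bar p\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. By Donsker's theorem and the full support of nondegenerate Brownian motion, each trial succeeds with conditional probability at least an absolute constant once $b$ is large.

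At time 1 we have $C_2\le b+1$. At the end of a failed trial, $C_2$ is at most $b$ plus the oscillation of $B$ during that trial, so $C_2/b$ is tight. Until the next trial, $C_2$ follows $B$, whose drift is nonpositive. The waiting time divided by $b^2$ is therefore tight as well.

It follows that there is an $m$, depending only on $\eta$, with $\mathbb P(\tau\wedge\sigma>mb^2)\le\eta$ for all large $b$. Choose $\kappa_2$ so that $m\kappa_2^2\le\eta$. Then $\mathbb P(\tau>\eta H)\le2\eta$. For large $H$ we also have $\mathbb P(T<\eta H)\le\eta+1/H\le2\eta$. Thus $\mathbb P(T<\tau)\le4\eta$. With (20), this contradicts (19). ∎

#### 4.3.2. Proof of Theorem 3.

Here $H=(1-\beta)^{-1}\le\varepsilon^{-2}$. Apply Proposition 3 to each of the four queues, and take the largest $a$ and the smallest $b$. By Lemma 1(b), every $\pi\in\Pi(\beta,\infty)$ then $(a,b)$-favors all four queues. It is maximum-size by Theorem 2. Since $a\le K/\varepsilon$, $b\le1/\varepsilon$ and $b+1\ge\kappa\sqrt H$, Proposition 2 gives the result. ∎

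## 5. Conclusions

Under symmetric Bernoulli arrivals, with balanced costs that have a strict local minimum, the discount-optimal and look-ahead policies of the 2×2 switch have heavy-traffic exponent exactly $3/2$. This is the worst exponent possible for a maximum-size policy. For the optimal policy in the range $\varepsilon^2\le1-\beta$, lengthening the horizon reduces the backlog only by the fourth root of the horizon.

We have not proved an upper bound that matches the dependence on finite $\ell$ in Theorem 1. Nor have we determined the order when $1-\beta<\varepsilon^2$, or classified all tied or unbalanced costs. Other arrival laws can change the correlation between the two fork-join queues, and it would be interesting to know which exponents they produce.

## Appendix A. Proof of Lemma 1

**(a)** In (3), let the system with fewer packets copy the schedules of the other. It stays smaller at all times, and it is strictly cheaper when $T=0$.

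**(b)** We use $L^\natural$-convexity (Murota 2003), in the manner of Zipkin (2008). Order $\mathbb Z^4$ by increasing $x_{11},x_{22}$ and decreasing $x_{12},x_{21}$, and put $w=d-d'$. Let $\mathcal L$ be the class of functions $F$ for which $(x,\xi)\mapsto F(x-\xi w)$ is submodular on $\mathbb Z^4\times\mathbb Z$. It contains the linear functions and is closed under translations, nonnegative combinations and pointwise limits.

Partial minimization of a submodular function over a sublattice preserves submodularity when the minima are finite (Topkis 1978). This gives two more closure properties.

First, if $F\in\mathcal L$, then $\min\{F(x),F(x+w)\}$ is in $\mathcal L$. Its value at $x-\xi w$ is $\min\{F(x-\xi'w):\xi-1\le\xi'\le\xi\}$.

Second, if $F\in\mathcal L$ is nondecreasing in the usual order, then $F(x^+)$ is in $\mathcal L$. Indeed,

$$F((x-\xi w)^+)=\min\{F(y-\xi w):y\ge x,\ y\ge\xi w\},$$

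with inequalities in the usual order. After the signs of the off-diagonal coordinates are reversed, each constraint compares two coordinates, and so defines a sublattice.

Put $\bar U_\ell(x)=U_\ell(x^+)$. By (2), $\bar U_{\ell+1}(x)=F(x^+)$ for the nondecreasing function

$$F(x)=(1-\beta)\,c\cdot x+\beta\,\mathbb E\min\{\bar U_\ell(x+A-d),\ \bar U_\ell(x+A-d+w)\}.$$

Induction gives $\bar U_\ell\in\mathcal L$ for all $\ell\le\infty$. By submodularity, $\Phi(q)=\bar U_\ell(q-d)-\bar U_\ell(q-d+w)$ is nonincreasing in the chosen order.

**(c)** If $q_{11}=0$, use (a). Otherwise we must show $U(x+e_{11})<U(x+d')$ for $x=q-e_{11}-d'$.

Run an optimal policy from $x+d'$. Let a second system, started from $x+e_{11}$, copy its matchings, except that it uses $d$ the first time the optimal policy uses $d'$. Before that slot, the second state is at most the first plus $e_{11}-d'$. From then on it is at most the first. Its cost is thus never larger, and it is strictly smaller at time 0. ∎

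## Appendix B. Proof of Lemma 2

Let $g(z)=\sum_kg_kz^k$. It is analytic for $|z|<\alpha^{-2}$, and $g(1)=\varepsilon$. Put

$$\Lambda(z,w)=(\bar p+pz)(\bar p+pw)(\bar p+pzw),\qquad F(z,w)=\mathbb E\,z^{(Y-1)^+}w^{(Z-1)^+}.$$

Stationarity gives $\mathbb E\,z^Yw^Z=\Lambda F$. Using $z^{(Y-1)^++1}=z^Y+(z-1)\mathbf 1\{Y=0\}$ and symmetry, we obtain for $|z|,|w|\le1$

$$(zw-\Lambda)F=(z-1)g(w)+(w-1)g(z)+(z-1)(w-1)g_0.\tag{21}$$

Let $\Omega=\{z:|z|<1,\ |z|^2<\Lambda(z,\bar z)\}$, an open set containing 0. Its boundary satisfies $|z|^2=\Lambda(z,\bar z)$ and can meet the unit circle only at 1. Define $\varphi(z)=2g(z)+g_0(z-1)$. Taking $w=\bar z$ in (21) gives

$$\operatorname{Re}\frac{\varphi(z)}{z-1}=0\qquad\text{on }\partial\Omega\setminus\{1\}.\tag{22}$$

We construct an explicit solution of (22). Let $\zeta$ be the smallest positive root of $r^2=(\bar p-pr)^2(\bar p+pr^2)$. Since $3/8\le p<1/2$, the right side is larger for $r\le1/4$ and smaller at $r=1/2$. Hence $1/4<\zeta<1/2$. Also $|z|\ge\zeta$ on $\partial\Omega$, because $|\bar p+pz|\ge\bar p-p|z|$. Set

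$$\psi(z)=\Big(1+\frac z\zeta\Big)\sqrt{\frac{1-\alpha^2\zeta^2z}{1-\alpha^2z}}.$$

For a pair with $zw=\Lambda(z,w)\ne0$, consider the cubic

$$P_{z,w}(x)=(1-x/z)(1-x/w)(1-\alpha^2zwx).$$

Its constant term is 1, its leading coefficient is $-\alpha^2$, and its value at $-1/\alpha$ is $\bar p^{-3}\alpha^{-2}$. So all these cubics lie on one affine line. That line passes through $P_1=P_{1,1}$ and $P_2=P_{-\zeta,-\zeta}$.

For $z\in\partial\Omega\setminus\{1\}$, the cubic $P_{z,\bar z}$ vanishes at $z$ and at $y=\alpha^{-2}|z|^{-2}$, while $P_1$ vanishes at neither. The ratio $P_2/P_1$ therefore has the same value at both points:

$$\frac{\psi(z)^2}{(z-1)^2}=\frac{P_2(z)}{P_1(z)}=\frac{P_2(y)}{P_1(y)}=\frac{(1+y/\zeta)^2\,(1-\zeta^2|z|^{-2})}{(1-y)^2\,(1-|z|^{-2})}\le0.$$

Thus $\psi$ also satisfies (22).

The function $(\varphi(z)-2\varepsilon\psi(z)/\psi(1))/(z-1)$ is analytic for $|z|<\alpha^{-2}$, because $\varphi(1)=2\varepsilon$. Its real part vanishes on $\partial\Omega\setminus\{1\}$, and hence on $\partial\Omega$ by continuity. By the maximum principle it is an imaginary constant. It is real at 0, so it is zero. Evaluating at 0 gives

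$$g_0=\frac{2\varepsilon}{\psi(1)},\qquad 2g(z)=g_0\,(\psi(z)+1-z).\tag{23}$$

Since $1-\alpha^2=\varepsilon/\bar p^2$, we have $g_0=\Theta(\varepsilon^{3/2})$.

It remains to read off coefficients. Write $(1-x)^{-1/2}=\sum_k\omega_kx^k$. Then $\omega_k=\Theta((k+1)^{-1/2})$ and $\omega_{k-i}\le2^i\omega_k$. All nonconstant coefficients of $(1-\zeta^2x)^{1/2}$ are negative. So the $k$th coefficient of the product of these two series lies between $\omega_k\sqrt{1-2\zeta^2}$ and $\omega_k$.

The $k$th coefficient of $\psi$ is therefore $\Theta(\alpha^{2k}(k+1)^{-1/2})$. Its linear coefficient exceeds $1/\zeta>2$, so adding $1-z$ in (23) does not change these orders. ∎

## Appendix C. Proof of Proposition 4

We first show that $\Phi(q)>0$ whenever $q_{12}\ge k$. By Lemma 1(b), it suffices to take $q_{12}=k$ and $q_{21}=0$.

Run an optimal policy for (3) from $x=(q-d)^+$. Start a second system from $x+d-e_{12}\ge(q-d')^+$. Put $B(t)=\sum_{s<t}(A_{12}(s)-A_{21}(s))$. Let $\tau$ be the first slot $t\ge1$ in which either $k+B(t)\le1$, or the first system uses $d'$ with $Q_{21}=0$.

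Before $\tau$, the first system has $Q_{12}-Q_{21}=k+B(t)\ge2$. By copying its matchings, the second system keeps a cost that is lower by at least $\Delta$. At $\tau$ there are two cases.

- If $k+B(\tau)\ge2$, the second system uses $d$ in that slot and then resumes copying. Its state is from then on at most the first.
- Otherwise it keeps copying, and its excess cost is at most $c_{11}+c_{22}$.

Hence

$$\Phi(q)\ge\Delta\,\mathbb P(T<\tau)-(c_{11}+c_{22})\,\mathbb P\big(|B(\tau\wedge T)|\ge k-1\big).$$

Since $\mathbb P(T>t)\le\mathbb P(T=t)/(1-\beta)$ for all $t$,

$$\mathbb EB(\tau\wedge T)^2=2p\bar p\,\mathbb E[\tau\wedge T]\le\frac{\mathbb P(T<\tau)}{2(1-\beta)}.$$

Chebyshev's inequality and the choice of $k$ give $\Phi(q)>0$. The same holds when $q_{21}\ge k$.

From the empty state, therefore, $Q_{12}$ and $Q_{21}$ never exceed $k$. Arrivals increase the mean of $(Q_{12}-Q_{21})^2$ by $2p\bar p$ per slot. Service changes this square only in slots where a single off-diagonal packet is sent, and then lowers it by at most $2k-1$. Each such slot has shortfall one. Thus

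$$\mathbb E|Q(t)|\ge\frac{2p\bar p\,t-k^2}{2k-1}-2\varepsilon t,$$

which grows linearly when $(2k-1)\varepsilon<p\bar p$. ∎
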